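# When does the design density matter for estimating the derivatives of a regression function?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $Lf$ in Gaussian regression with random design on $[0,1]^d$, where $L$ is a differential operator of order $m$ with real constant coefficients. The function $f$ is bounded, and only the target $Lf$ is assumed smooth, with Besov index $s$. The unknown design density is bounded below and has Hölder index $\gamma>0$. We attach to $L$ a rational number $\kappa\in[0,d-1]$, which vanishes exactly when $L$ is hypoelliptic. For a class of operators that includes all partial derivatives, all operators of order at most two and all operators in two variables, the minimax mean integrated squared error on an interior cube is, up to logarithms,
$$\max\Big(n^{-2s/(2s+2m+d)},\ n^{-4s/(2s+2m+d+\kappa(s+m)/\gamma)}\Big).$$
For an arbitrary operator and $s\ge (d-1)/2$, we find the threshold in $\gamma$ for attaining the known-design rate. In both settings, that rate is attained for every $\gamma>0$ if and only if $L$ is hypoelliptic. For the non-hypoelliptic operators of the above class, joint adaptation to $s$ and $\gamma$ costs a power of $n$.

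**AMS 2000 subject classifications:** 62G08, 62C20, 35H10.

**Keywords and phrases:** Nonparametric regression, Derivative estimation, Unknown design, Besov balls, Hypoellipticity, Adaptation.

## 1. Introduction

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$ with
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n.\tag{1.1}$$
The $X_i$ are i.i.d. with density $g$ on $Q=[0,1]^d$, and the $\xi_i$ are i.i.d. standard Gaussian, independent of the design. The target is $Lf$, where $L=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha$ has real constant coefficients and order $m\ge1$. It may be a marginal effect $\partial_1f$, an interaction $\partial_1\partial_2f$, or the source term of a partial differential equation. We impose no boundary condition and use the mean integrated squared error (MISE) on $I=[1/4,3/4]^d$.

For $d=1$, Chesneau (2014) adapted the method of Prakasa Rao (1996) to (1.1), assuming that the target $f^{(m)}$ has smoothness $s$. He obtained the rate $n^{-2s/(2s+2m+1)}$ for known $g$, and a slower rate, depending on the smoothness of $g$, for unknown $g$. He regarded this dependence as natural and left adaptation with unknown $g$ open.

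When $f$ itself has $s+m$ derivatives, the dependence can be removed: local polynomials attain $n^{-2s/(2s+2m+d)}$ with no smoothness of $g$ (Stone, 1982). In several variables, however, smoothness of $Lf$ does not imply smoothness of $f$. For instance, $\partial_1f$ is unchanged when an arbitrary bounded function of $x_2$ is added to $f$. If $g$ is known, Chesneau's weighting cancels such terms in expectation. If it is unknown, they can be confounded with oscillations of $g$.

We determine the cost of this confounding. It is governed by an exponent $\kappa$, which measures how many oscillating solutions the equation $Lh=0$ has. Put
$$\sigma=s+m,\qquad b=2+\frac d\sigma,\qquad \gamma_*=\frac{\kappa}{b}=\frac{\kappa\sigma}{2\sigma+d}.\tag{1.2}$$
For bounded $f$, and for $g$ bounded below with smoothness $\gamma>0$, we prove the following.

- If $\gamma<\gamma_*$, then for every $L$ no estimator is faster than $n^{-4s/(2\sigma+d+\kappa\sigma/\gamma)}$, up to logarithms. This bound is attained, up to logarithms, for the *regular* operators of Section 2.2.
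- If $\gamma>\gamma_*$, the known-design rate is attained with no logarithmic loss, provided that $L$ is regular or $s\ge(d-1)/2$.
- If $L$ is regular and not hypoelliptic, no estimator attains the minimax exponent for all $(s,\gamma)$. This covers every partial derivative in dimension $d\ge2$.

The closest earlier work is Kennedy *et al.* (2024), who estimate a smooth treatment effect in the presence of a rough baseline. Their rate has the same algebraic form as ours, with the dimension of the covariates in place of $\kappa$, and their upper bound needs further conditions on the covariate density. Rough designs are studied by Hou and Li (2026) for that problem, and by Aronow and Lopatto (2026) for variance estimation. Zhang and Chen (2025) treat derivatives of dose-response curves, and Doumèche (2026) uses differential equations as prior information in regression. To our knowledge, neither the rates above nor the role of hypoellipticity was known.

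Our estimators build on the higher-order corrections and hyperbolic truncation of Robins *et al.* (2008, 2017); see also Liu *et al.* (2017) and Newey and Robins (2018). Here the corrections are confined to frequencies near the zeros of the symbol of $L$. The corresponding projections need not be uniformly bounded on $\mathbb L^\infty$, which calls for different variance arguments. Our lower bound perturbs two nuisance functions jointly, as in Robins *et al.* (2009). Since solutions of $Lh=0$ cannot be localized, we replace their independent bumps by the preferential sampling model of Diggle *et al.* (2010).

Section 2 introduces the function spaces and the exponent $\kappa$. Section 3 contains the estimators and the results, and Section 4 the proofs. Quoted results are stated in the Appendix.

## 2. Preliminaries

### 2.1. Multiresolution operators and Besov balls

Functions supported in $(0,1)^d$ are also viewed as functions on the torus. We write $e_\zeta(x)=\exp(2\pi i\,\zeta\cdot x)$, $\langle h,v\rangle=\int hv$ (also when $h$ is a measure), $[h]_k=\langle h,e_{-k}\rangle$ and $\langle k\rangle=1+|k|$. Euclidean balls are denoted by $\mathbb B(z,r)$.

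Fix an even smooth function $\Psi:\mathbb R^d\to[0,1]$, equal to $1$ on $\mathbb B(0,1/2)$ and supported in $\mathbb B(0,1)$. Set
$$P_jh=\sum_{k\in\mathbb Z^d}\Psi(2^{-j}k)[h]_k\,e_k .$$
These operators are bounded on $\mathbb L^2$ and on $\mathbb L^\infty$, uniformly in $j$.

For $r\in\{2,\infty\}$, let $B^s_{r,\infty}(M)$ be the set of restrictions to $Q$ of functions with $B^s_{r,\infty}(\mathbb R^d)$ norm at most $M$. Multiplication by a smooth cutoff maps it into a ball of the periodic space, whose norm is $\|h\|_r+\sup_j2^{js}\|h-P_jh\|_r$. The Hölder–Zygmund space $B^\gamma_{\infty,\infty}$ is an algebra, stable under composition with smooth functions. See Triebel (1983) for these spaces.

### 2.2. The characteristic dimension

Define the symbol $p$ by $Le_\zeta=p(\zeta)e_\zeta$. For $z\in\mathbb R^d$, put
$$\rho(z)=1+\operatorname{dist}\big(z,\{\zeta\in\mathbb C^d:p(\zeta)=0\}\big),\qquad V(R,T)=\operatorname{vol}\{|z|\le R:\rho(z)\le T\}.$$
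The function $\rho$ is even and $1$-Lipschitz. The *characteristic dimension* of $L$ is
$$\kappa=\sup_{T\ge1}\ \limsup_{R\to\infty}\frac{\ln(1+V(R,T))}{\ln R}.$$
Recall that $L$ is *hypoelliptic* if every distribution solving $Lh=0$ on an open set is smooth.

**Proposition 2.1.** *For every $L$ there are positive constants $c,C,T_0$ such that the following hold for $z_0\in\mathbb R^d$, $r,T\ge1$ and $R\ge2$.*

*(a) $\operatorname{vol}\{z\in\mathbb B(z_0,r):\rho(z)\le T\}\le Cr^{d-1}T$.*

*(b) $\kappa$ is rational, $1+V(R,T_0)\ge cR^\kappa$, and $V(R,T)\le CT^CR^\kappa(\ln R)^d$.*

*(c) $\kappa=0$ if $L$ is hypoelliptic, and $1\le\kappa\le d-1$ otherwise.*

We call $L$ *regular* if, for all $z_0$ and all $r,T\ge1$,
$$\operatorname{vol}\{z\in\mathbb B(z_0,r):\rho(z)\le T\}\le
\begin{cases}Cr^\kappa T^d&\text{if }\kappa>0,\\ CT^{d+2m}&\text{if }\kappa=0.\end{cases}\tag{2.1}$$

**Proposition 2.2.** *The following operators are regular:*

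*(a) all $\partial^\alpha$, $\alpha\neq0$, and all operators whose principal symbol has a simple zero in $\mathbb R^d\setminus\{0\}$; for these, $\kappa=d-1$;*

*(b) all elliptic operators; for these, $\kappa=0$;*

*(c) all operators with $m\le2$;*

*(d) all operators with $d\le2$.*

Thus $\kappa=d-1$ for the wave operator. The proof also gives $\kappa=0$ for the heat operator, and $\kappa=d-k$ for the Laplacian in $k$ of the $d$ variables.

## 3. Results

### 3.1. Assumptions

Fix $M>1$. For $s,\gamma>0$, let $\Theta(s,\gamma)$ be the set of pairs $(f,g)$ satisfying:

- **(H1)** $\|f\|_\infty\le M$ and $Lf\in B^s_{2,\infty}(M)$, where $Lf$ is taken in the sense of distributions on $(0,1)^d$.
- **(H2)** $g$ is a density, $g\ge1/M$, and $g-1\in B^\gamma_{\infty,\infty}(M)$.

The minimax risk is
$$\mathcal R_n(s,\gamma)=\inf_{\hat u}\sup_{(f,g)\in\Theta(s,\gamma)}\mathbb E\|\hat u-Lf\|^2_{\mathbb L^2(I)} .$$
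All statements are for $n$ large enough, and constants do not depend on $n$, $f$ or $g$.

We fix $\chi,\chi_1,\chi_2\in C_c^\infty((0,1)^d)$ with values in $[0,1]$. They equal $1$ near $I$, near $\operatorname{supp}\chi$ and near $\operatorname{supp}\chi_1$, respectively. Put $F=\chi f$. Each estimator has an accuracy parameter $\varepsilon$, which determines dyadic numbers
$$H=2^{j_*}\asymp\varepsilon^{-1/\sigma},\qquad \lambda=2^J\asymp\varepsilon^{-1/\gamma}.$$
We write $P=P_{j_*}$.

### 3.2. Estimation when $g$ is known

Take $\varepsilon=n^{-1/b}$ and set
$$\hat u_1=LP\Big(\frac1n\sum_{i=1}^n\frac{\chi(X_i)Y_i}{g(X_i)}\,\delta_{X_i}\Big).$$
This is a multivariate form of the linear estimator of Chesneau (2014). The next result serves only as a benchmark.

**Theorem 3.1.** *Let $L$ be arbitrary and let $g$ be known and satisfy (H2). The minimax MISE under (H1) is of order $n^{-2s/(2\sigma+d)}$, and $\hat u_1$ attains it.*

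### 3.3. Estimation when $g$ is unknown

**Theorem 3.2.** *Let $L$ be arbitrary, $s>0$ and $0<\gamma<\gamma_*$. Then*
$$\mathcal R_n(s,\gamma)\ge(\ln n)^{-C}\,n^{-4s/(2\sigma+d+\kappa\sigma/\gamma)}.$$

This is slower than the rate of Theorem 3.1 by a power of $n$. We now construct two estimators, one for each side of $\gamma_*$.

**Common ingredients.** Let $2^{j_0}\asymp n^{1/(3d+3\gamma)}$, and fix an integer $\ell\ge2$ such that $\ell j_0>J$ for all large $n$. Take disjoint blocks $\mathcal I_0,\dots,\mathcal I_\ell$ of $n_0=\lfloor n/(\ell+1)\rfloor$ observations. The first block gives a pilot weight:
$$\tilde g=P_{j_0}\Big(\frac1{n_0}\sum_{k\in\mathcal I_0}\chi_2(X_k)\delta_{X_k}\Big),\qquad w=\frac1{\max(\tilde g,1/(2M))}.$$
For $1\le i\le\ell$, set
$$\hat q^{(i)}=\frac1{n_0}\sum_{k\in\mathcal I_i}(\chi w)(X_k)Y_k\,\delta_{X_k},\qquad \hat\Delta^{(i)}=\frac1{n_0}\sum_{k\in\mathcal I_i}(\chi_1w)(X_k)\,\delta_{X_k}-\chi_1 .$$
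Given the pilot, their means are
$$q=(1+\Delta)F,\qquad \Delta=\chi_1(gw-1).\tag{3.1}$$
Let $D_{j_0}=P_{j_0}$ and $D_j=P_j-P_{j-1}$ for $j>j_0$. Write $\Delta_j=D_j\Delta$ and $\hat\Delta_j^{(i)}=D_j\hat\Delta^{(i)}$.

Both estimators solve (3.1) approximately for $F$ on a small set of frequencies. For an integer $A\ge\sigma$ and a threshold $\varepsilon'>0$, define
$$\mu(k)=\rho(k)^{-A}+\langle k\rangle^{-s}\rho(k)^{-m},\qquad S(\varepsilon')=\{k\in\mathbb Z^d:\mu(k)\ge\varepsilon'\langle k\rangle^\gamma\}.$$
Put $S=S(\varepsilon')\cup\{k\in\mathbb Z^d:|k|\le H\ln n\}$, and let $\Pi$ be the orthogonal projection on the span of $\{e_k:k\in S\}$. As a last step, both estimators are projected on a fixed ball of $\mathbb L^2(I)$ containing all possible targets. We leave this step implicit.

**Multilinear estimator.** Take $\varepsilon=\varepsilon'=n^{-2/(b+\kappa/\gamma)}$. For $\mathbf j=(j_1,\dots,j_l)$ with $l\ge0$ and all $j_i\ge j_0$, write $|\mathbf j|=\sum_ij_i$. With functions acting as multiplication operators, define
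$$\hat u_2=L\hat F,\qquad \hat F=\sum_{l=0}^{\ell-1}(-1)^l\sum_{|\mathbf j|\le J}P\,\big(\Pi\hat\Delta^{(1)}_{j_1}\big)\cdots\big(\Pi\hat\Delta^{(l)}_{j_l}\big)\,\Pi\hat q^{(\ell)}.\tag{3.2}$$

**Theorem 3.3.** *Let $L$ be regular, $s>0$ and $0<\gamma\le\gamma_*$. Uniformly over $\Theta(s,\gamma)$,*
$$\mathbb E\|\hat u_2-Lf\|^2_{\mathbb L^2(I)}\le(\ln n)^C\,n^{-4s/(2\sigma+d+\kappa\sigma/\gamma)} .$$

**Clipped iterative estimator.** Take $\varepsilon=n^{-1/b}$ and $\varepsilon'=\varepsilon n^{-\eta}$, with $A$ large and $\eta>0$ small. Let $\operatorname{clip}$ denote pointwise projection on $[-M_1,M_1]$, where $M_1=1+M\sup_j\|P_j\|_{\infty\to\infty}$. For $j\ge j_*$, put $Z_{0,j}=0$ and, for $1\le i\le\ell$,
$$\tilde Z_{i,j}=\Pi P_j\Big(\hat q^{(i)}-\sum_{j'=j_0}^J\hat\Delta^{(i)}_{j'}Z_{i-1,j^+}\Big),\qquad Z_{i,j}=\operatorname{clip}\tilde Z_{i,j},\tag{3.3}$$
where $j^+=\max(j,j')+2$ and empty sums are zero. Define $\hat u_3=L\tilde Z_{\ell,j_*}$.

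**Theorem 3.4.** *Let $s>0$ and $\gamma>\gamma_*$. Suppose that $L$ is regular or that $s\ge(d-1)/2$. Uniformly over $\Theta(s,\gamma)$,*
$$\mathbb E\|\hat u_3-Lf\|^2_{\mathbb L^2(I)}\le C\,n^{-2s/(2\sigma+d)} .$$

Theorems 3.1–3.4 and Proposition 2.1(c) give the main conclusion.

**Corollary 3.1.** *(i) If $L$ is regular, then for all $s,\gamma>0$,*
$$\lim_{n\to\infty}\frac{-\ln\mathcal R_n(s,\gamma)}{\ln n}=\min\Big(\frac{2s}{2\sigma+d},\ \frac{4s}{2\sigma+d+\kappa\sigma/\gamma}\Big).$$
*(ii) Suppose that $L$ is regular or that $s\ge(d-1)/2$. Then $\mathcal R_n(s,\gamma)\asymp n^{-2s/(2\sigma+d)}$ for every $\gamma>0$ if and only if $L$ is hypoelliptic.*

For example, let $d=2$, $L=\partial_1$ and $s=1$. The rate is $n^{-1/3}$ for $\gamma>1/3$. For $\gamma\le1/3$ it is $n^{-2\gamma/(3\gamma+1)}$, up to logarithms.

**Remark 3.1.** The proof of Theorem 3.3 uses only that the errors have conditional mean zero and bounded conditional variance. By Proposition 2.1(a), it also applies to every operator in dimension $d\geq2$ if $\kappa$ is replaced throughout by $d-1$.

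### 3.4. Adaptation

**Theorem 3.5.** *Let $L$ be regular and not hypoelliptic. Let $s>0$, $0<\gamma<\kappa\sigma/(2\sigma+2d)$ and $\gamma'>\gamma_*$. For every large enough $s'$ there is $c>0$ such that every estimator $\hat u$ satisfies*
$$\sup_{\Theta(s',\gamma)\cup\Theta(s,\gamma')}\mathbb E\|\hat u-Lf\|_{\mathbb L^2(I)}^2\ \ge\ n^c\max\big(\mathcal R_n(s',\gamma),\mathcal R_n(s,\gamma')\big).$$

The data cannot distinguish a very smooth target under a rough design from a less smooth target under a uniform design. Liu and Gao (2019) found a similar obstruction in density estimation with contaminated data.

**Conclusion and perspective.** For regular operators, the influence of the smoothness of $g$ observed by Chesneau (2014) is unavoidable exactly when $L$ is not hypoelliptic, and $\kappa$ determines its size. We have not determined the logarithmic factors for $\gamma\le\gamma_*$. For operators that are not regular, the exponent for $\gamma\le\gamma_*$ and the threshold for $s<(d-1)/2$ remain open.

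## 4. Proofs

The constants $c,C$ may change from line to line. Facts (F1)–(F4) are stated in the Appendix. Since $\rho$ is Lipschitz, the upper bounds on volumes in Section 2.2 also hold for numbers of lattice points.

**Proof of Proposition 2.1.** (a) Choose finitely many real unit vectors $v$ at which the principal symbol does not vanish, such that for each $l\le m$ the operators $(v\cdot\partial)^l$ span the homogeneous operators of order $l$.

Suppose that $\rho(z)\le T$ and $p(z)\neq0$. By (F1), for some such $v$ and some $l\geq 1$, the polynomial $h(t)=p(z+tv)$ satisfies $|h^{(l)}(0)/h(0)|\ge cT^{-l}$. It therefore has a complex root of modulus at most $CT$. On each real line parallel to $v$, the points $z$ with this property form a set of length at most $CmT$. Fubini's theorem gives (a).

(b) Let $W_0$ be the indicator of $\{|z|\le R,\ \rho(z)\le T\}$. For $i=1,\dots,d$, put
$$W_i(z_{i+1},\dots,z_d;R,T)=\sup_{y>0}\ y\cdot\operatorname{length}\{z_i:W_{i-1}\ge y\}.$$
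By (F2), these functions are semialgebraic. They are at most $(2R)^d$ and vanish when some $|z_j|>R$. Splitting the layer-cake integral at $y=R^{-d}$ gives
$$W_i\le\int W_{i-1}\,dz_i\le2R^{1-d}+C(\ln R)W_i .$$
Hence $W=1+W_d$ satisfies $W\le1+V\le C(\ln R)^dW$.

Call a set $\{T\ge T_0,\ R\ge T^{A_0}\}$ a horn. On some horn, a nonzero polynomial in $(R,T)$ is within a factor $2$ of its lexicographically leading term. Consequently, every semialgebraic subset of the plane, or its complement, contains a horn.

Now $W$ solves a nontrivial equation $\sum_ic_i(R,T)W^i=0$ with polynomial coefficients. At each point, the two largest terms are comparable. So a horn is covered by finitely many semialgebraic sets, on each of which $W\asymp R^xT^y$ with $x,y$ rational. One of these sets contains a horn. Its exponent $x$ equals $\kappa$, because $V$ increases with $T$. This gives both bounds on that horn. Outside it, use monotonicity in $T$ and $V\le CR^d$.

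(c) If $L$ is hypoelliptic, the sets $\{\rho\le T\}$ are bounded by (F1), so $\kappa=0$. Otherwise one of them is unbounded and, by (F2), has an unbounded connected component. The unit neighbourhood of this component shows that $V(R,T+1)\ge cR$ for large $R$. The bound $\kappa\le d-1$ follows from (a). ∎

**Proof of Proposition 2.2.** Real linear changes of variables affect neither $\kappa$ nor (2.1).

(a) The symbol of $\partial^\alpha$ vanishes on a real hyperplane. A simple real zero of the principal symbol gives a conic hypersurface on which $|p|\le C|z|^{m-1}$ and $|\nabla p|\ge c|z|^{m-1}$ for large $z$. By (F1), $\rho$ is bounded there. In both cases $\kappa=d-1$, and Proposition 2.1(a) gives (2.1).

(b) Here (F1) gives $\rho(z)\ge c|z|$.

(c) By (a) and (b), it remains to treat $m=2$ with a semidefinite principal part of rank $k$. We may assume that $p(z)=|z'|^2+c_1+i\beta\cdot z$, where $z'=(z_1,\dots,z_k)$ and $c_1,\beta$ are real. By (F1), $\rho(z)\le T$ implies $|p(z)|\le C(T|z'|+T^2)$. Hence $|z'|\le CT$ and $|\beta\cdot z|\le CT^2$.

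Also, $\rho$ is constant on the subspace $\{z'=0,\ \beta\cdot z=0\}$. So $\kappa$ is the dimension of this subspace, and the volume in (2.1) is at most $Cr^\kappa T^{d+1-\kappa}$.

(d) For $d=1$, $L$ is elliptic. For $d=2$, either $\kappa=1=d-1$ and Proposition 2.1(a) applies, or $L$ is hypoelliptic. In the latter case, rotate so that $p$ has degree $m$ in $z_2$. For large $z_1$ in either half-plane $\pm\operatorname{Re}z_1>0$, the roots $z_2=\varphi(z_1)$ are Puiseux series with denominators at most $m$. They are $O(|z_1|)$ and have bounded derivatives.

By (F1), $\operatorname{Im}\varphi$ is unbounded on the real half-axis, so $|\operatorname{Im}\varphi(z_1)|\ge c|z_1|^{1/m}$ there. Comparing $\varphi(\zeta_1)$ with $\varphi(\operatorname{Re}\zeta_1)$ shows that every large zero $\zeta$ of $p$ has $|\operatorname{Im}\zeta|\ge c|\zeta|^{1/m}$. Thus $\rho(z)\ge c|z|^{1/m}$ and $\operatorname{vol}\{\rho\le T\}\le CT^{2m}$. ∎

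**Proof of Theorem 3.1.** Write $u=Lf$. The distribution $LF-\chi u$ is a sum of derivatives of bounded functions supported at a positive distance from $I$. The kernel of $P$ decays rapidly, so $P(LF-\chi u)=O(H^{-s})$ on $I$. Therefore every $\hat F$ with spectrum in $\mathbb B(0,H)$ satisfies
$$\|L\hat F-u\|_{\mathbb L^2(I)}\le CH^m\big(\|\hat F-PF\|_2+\varepsilon\big).\tag{4.1}$$
For $\hat u_1$, the $O(H^d)$ coefficients of $PF$ are estimated without bias and with variance $O(1/n)$. Since $H^d/n\asymp\varepsilon^2$, the upper bound follows.

For the lower bound, fix a nonzero $\psi\in C_c^\infty$ and define
$$\phi_\omega=\sum_i\omega_i\psi_i,\qquad \psi_i(x)=c_0\,\varepsilon\,\psi(H(x-x_i)),\qquad\omega_i\in\{0,1\},\tag{4.2}$$
using a number of order $H^d$ of bumps with disjoint supports inside $I$. We have $|\partial^\alpha\phi_\omega|\le C_\alpha c_0\varepsilon H^{|\alpha|}$, so $\phi_\omega$ satisfies (H1) for small $c_0$. The principal part of $L$ does not annihilate $\psi$, so $\sum_i\|L\psi_i\|_2^2\asymp H^{-2s}$. Neighbouring hypotheses have Kullback divergence at most $Cc_0^2n\varepsilon^2H^{-d}\le Cc_0^2$. Apply (F4). ∎

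**Proof of Theorem 3.2.** Let
$$\varepsilon=\big(n^2(\ln n)^{1+4\kappa/\gamma}\big)^{-1/(b+\kappa/\gamma)},\qquad R=(\varepsilon\ln^4n)^{-1/\gamma},\qquad a=(\ln n)^{-2}.$$
Since $\gamma<\gamma_*<\sigma$, we have $R^\kappa\ge n$ and $R^{1-\eta}\ge Hn^\eta$ for some $\eta>0$. A quantity is called negligible if it is $O(n^{-C})$ for every $C$.

*Step 1: a random solution of $Lh=0$.* By Proposition 2.1(b), the set $\{R^{1-\eta}\le|z|\le R,\ \rho\le T_0\}$ has volume at least $cR^\kappa$. Take a maximal $(2T_0+1)$-separated subset, and a nearest zero of $p$ for each of its points. This gives zeros $\zeta_1,\dots,\zeta_N$, with $N\ge cR^\kappa$, whose imaginary parts are bounded and whose real parts are $1$-separated.

With independent standard Gaussian variables $\beta_k,\beta_k'$, put
$$G=N^{-1/2}\sum_{k=1}^N(\beta_k\operatorname{Re}e_{\zeta_k}+\beta_k'\operatorname{Im}e_{\zeta_k}).$$
Then $LG=0$, because $L$ is real. The covariance of $G$ is
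$$\Gamma(x,y)=N^{-1}\operatorname{Re}\sum_ke_{\zeta_k}(x)\overline{e_{\zeta_k}(y)}.$$
On $Q$, the variance $v(x)=\Gamma(x,x)$ is bounded above and below, and its derivatives are bounded, uniformly in $n$.

The Gram matrix of the $e_{\zeta_k}$ with respect to a smooth compactly supported majorant of $\mathbf 1_Q$ has entries $O(\langle\operatorname{Re}(\zeta_k-\zeta_{k'})\rangle^{-d-1})$. Its operator norm is therefore bounded. Viewing $\Gamma$ also as an integral operator on $Q$, we get
$$\|\Gamma h\|_2\le\frac CN\|h\|_2,\qquad \sup_{x\in Q}\int_Q\Gamma(x,y)^2\,dy\le\frac CN.\tag{4.3}$$
Let $\Omega$ be the event that $\sup_Q|\partial^\alpha G|\le R^{|\alpha|}\ln n$ for all $|\alpha|\le\gamma+1$. Gaussian tail bounds on a grid of polynomial size show that $\mathbb P(\Omega^c)$ is negligible.

*Step 2: the hypotheses.* For $\phi$ of the form (4.2), set
$$t=-\frac{\phi}{av},\qquad f_\phi=\phi+aG,\qquad g_\phi=\frac{e^{tG-t^2v/2}}Z,\qquad Z=\int_Qe^{tG-t^2v/2}.$$
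Then $Lf_\phi=L\phi$. On $\Omega$ we have $\|f_\phi\|_\infty=o(1)$ and
$$|\partial^\alpha(g_\phi-1)|\le C\varepsilon R^{|\alpha|}\ln^3n,\qquad|\alpha|\le\gamma+1 .$$
So the $B^\gamma_{\infty,\infty}$ norm of $g_\phi-1$ is $O(1/\ln n)$, and $(f_\phi,g_\phi)\in\Theta(s,\gamma)$. Repeated integration by parts, together with $R^{1-\eta}\ge Hn^\eta$, shows that $\|\Gamma t\|_\infty$ is negligible.

Let $\mathbb P^n_\phi$ be the law of $n$ observations from $(f_\phi,g_\phi)$, averaged over $G$.

*Step 3: comparison with $\phi=0$.* We claim that
$$n^2\|\phi\|_2^2/N\to0\quad\Longrightarrow\quad\operatorname{TV}(\mathbb P^n_\phi,\mathbb P^n_0)\to0.\tag{4.4}$$
The same proof applies to samples of size $3n$. Write $t_i=t(X_i)$ and $\Gamma_{ij}=\Gamma(X_i,X_j)$. Under the hypothesis of (4.4),
$$\vartheta:=n^2\|t\|_\infty^2\|t\|_2^2/N\le n^{-c}.$$

Let $\mathbb P$ be the joint law of $(G,X,Y)$ that defines $\mathbb P_\phi^n$. Let $\mathbb Q$ have the same conditional law of $Y$ given $(G,X)$, and let $(G,X)$ have under $\mathbb Q$ the density
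$$\exp\Big(\sum_it_iG(X_i)-\frac12\sum_{i,j}t_it_j\Gamma_{ij}\Big)$$
with respect to the product of the law of $G$ and Lebesgue measure. Under $\mathbb Q$, the $X_i$ are independent and uniform. Given them, $G$ is Gaussian with covariance $\Gamma$ and mean $\sum_jt_j\Gamma(\cdot,X_j)$. Moreover,
$$\frac{d\mathbb P}{d\mathbb Q}=Z^{-n}e^U,\qquad U=\sum_{i<j}t_it_j\Gamma_{ij}.$$

We show that this ratio tends to $1$ in $\mathbb P$-probability. First, $\mathbb EZ=1$ and, by (4.3),
$$n^2\operatorname{Var}Z=n^2\iint\big(e^{t(x)t(y)\Gamma(x,y)}-1\big)\,dx\,dy\le n^2\langle\Gamma t,t\rangle+C\vartheta\to0 .$$
Next, condition on $G$ in the event $\Omega$, where $\|g_\phi-1\|_\infty\le C\|t\|_\infty\ln n$. By (4.3) and the variance formula for U-statistics,
$$0\le\mathbb E(U\mid G)\le n^2\langle\Gamma t,t\rangle+\frac{Cn^2}N\|t(g_\phi-1)\|_2^2\le o(1)+C\vartheta\ln^2n,$$
$$\operatorname{Var}(U\mid G)\le Cn^3\|t\,\Gamma(tg_\phi)\|_2^2+C\vartheta\le C\vartheta\,(n/N+1).$$
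Both tend to zero. Hence $\operatorname{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}(1-d\mathbb Q/d\mathbb P)_+\to0$.

Under both $\mathbb Q$ and $\mathbb P_0^n$, the design is uniform, and $Y$ given $X$ is Gaussian with covariance $\mathrm{Id}+a^2(\Gamma_{ij})$. The conditional mean is $0$ under $\mathbb P_0^n$. Under $\mathbb Q$, its $i$-th coordinate is
$$\phi(X_i)+a\sum_jt_j\Gamma_{ij}=a\sum_{j\ne i}t_j\Gamma_{ij},$$
because the diagonal term cancels $\phi(X_i)$. The Kullback divergence between the two laws of the data is therefore at most
$$Ca^2\big(n^2\|t\|_2^2/N+n^3\|\Gamma t\|_2^2\big)\le Cn^2\|\phi\|_2^2/N+o(1).$$
This proves (4.4).

*Step 4: comparison of neighbours.* Let $\phi$ be one bump and $\phi'$ a sum of other bumps. Put $t'=-\phi'/(av)$, $\theta=t'/a$ and
$$\varpi(x,y)=\exp\big(\theta(x)y-\theta(x)^2/2-t'(x)^2v(x)/2\big).$$
Fix $G$. Reweight the law of one observation from $(f_\phi,g_\phi)$ by $\varpi$, normalize, and replace $y$ by $y-\theta(x)+\phi'(x)$. Since $f_\phi=aG$ on the support of $\phi'$, completing the square shows that the result is exactly the law given by $(f_{\phi+\phi'},g_{\phi+\phi'})$.

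Implement the reweighting by accepting each observation with probability $\min(1,\varpi/2)$. Since $\|\theta\|_\infty\le n^{-c}$, the truncation at $1$ has a negligible effect, uniformly on $\Omega$. With probability tending to one, $3n$ observations yield $n$ acceptances. This procedure does not use $G$ or $\phi$, and it works equally for $\phi=0$. Therefore
$$\operatorname{TV}(\mathbb P^n_{\phi+\phi'},\mathbb P^n_{\phi'})\le\operatorname{TV}(\mathbb P^{3n}_\phi,\mathbb P_0^{3n})+o(1).$$
For one bump, $n^2\|\phi\|_2^2/N\le Cn^2\varepsilon^bR^{-\kappa}=C/\ln n$. By (4.4), the right side tends to zero, uniformly over neighbours.

Conditioning on $\Omega$ changes these distances negligibly. Now (F4) gives $\mathcal R_n(s,\gamma)\ge cH^{-2s}\asymp\varepsilon^{2s/\sigma}$. ∎

The upper bounds rest on two lemmas. Put
$$\mathcal E(R)=\Big(\sum_{k\notin S,\ |k|\le R}|[F]_k|^2\Big)^{1/2}.$$

**Lemma 4.1.** *Under (H1), $\mathcal E(R)\le C\varepsilon'R^\gamma$ for $R\ge1$, and $\mathcal E(R)=0$ for $R\le H\ln n$.*

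**Proof.** Test $Lf=u$ against $he_{-k}$, with $h\in C_c^\infty((0,1)^d)$. Leibniz's formula gives constants $c_\alpha$ such that
$$[hu]_k=p(k)[hf]_k+\sum_{1\le|\alpha|\le m}c_\alpha\,p^{(\alpha)}(k)\,[f\partial^\alpha h]_k .$$
If $\rho(k)\ge2$, then (F1) gives $|p^{(\alpha)}(k)/p(k)|\le C\rho(k)^{-|\alpha|}$. In particular, $|p(k)|\ge c\rho(k)^m$. Thus
$$|[hf]_k|\le C\rho(k)^{-m}|[hu]_k|+C\rho(k)^{-1}\sum_{1\le|\alpha|\le m}|[f\partial^\alpha h]_k| .$$
Starting from $h=\chi$ and iterating $A$ times,
$$|[F]_k|\le C\sum_{|\alpha|\le mA}\Big(\rho(k)^{-m}|[u\partial^\alpha\chi]_k|+\rho(k)^{-A}|[f\partial^\alpha\chi]_k|\Big).$$
This bound is trivially true when $\rho(k)<2$. By (H1), the sum of $|[F]_k|^2/\mu(k)^2$ over each dyadic shell is at most $C$. Outside $S$ we have $\mu(k)<\varepsilon'\langle k\rangle^\gamma$, and summing over shells gives the first claim. The second follows from the definition of $S$. ∎

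**Lemma 4.2.** *Under (H2), with probability at least $1-1/n$, we have $\|\Delta_j\|_\infty\le C2^{-j\gamma}$ for all $j\ge j_0$.*

**Proof.** By Hoeffding's inequality, with this probability all $O(2^{j_0d})$ coefficients of $\tilde g$ are within $n^{-1/3}$ of their means. Then $\|\tilde g-P_{j_0}(\chi_2g)\|_\infty\le C2^{-j_0\gamma}$. It follows that $\tilde g$ is bounded in $B^\gamma_{\infty,\infty}$ and that $\|\tilde g-\chi_2g\|_\infty\le C2^{-j_0\gamma}$. Hence $\Delta=\chi_1(\chi_2g-\tilde g)/\tilde g$ is bounded in $B^\gamma_{\infty,\infty}$, and $\|\Delta\|_\infty\le C2^{-j_0\gamma}$. ∎

The exceptional event contributes $O(1/n)$ to the risk, thanks to the final projection. In the next two proofs we condition on a pilot satisfying Lemma 4.2, and we omit block indices. Since $w$ and $g$ are bounded,
$$\mathbb E|\langle\hat q-q,h\rangle|^2+\mathbb E|\langle\hat\Delta-\Delta,h\rangle|^2\le C\|h\|_2^2/n.\tag{4.5}$$
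The operators $P_j$, $D_j$ and $\Pi$ are symmetric for $\langle\cdot,\cdot\rangle$.

**Proof of Theorem 3.3.** We write $\lesssim$ for inequality up to a power of $\ln n$. By (4.1), it suffices to prove $\mathbb E\|\hat F-PF\|_2^2\lesssim\varepsilon^2$. The sum (3.2) has $\lesssim1$ terms.

*Bias.* By (3.1), $\Pi q=(\mathrm{Id}+\Pi\Delta)\Pi F+\Pi\Delta(F-\Pi F)$. Hence
$$\sum_{l<\ell}P(-\Pi\Delta)^l\Pi q=PF-P(-\Pi\Delta)^\ell\Pi F-\sum_{l=1}^{\ell}P(-\Pi\Delta)^l(F-\Pi F).\tag{4.6}$$
The second term on the right has norm at most $C2^{-\ell j_0\gamma}\le C\varepsilon$.

Expand the other terms into the operators $T_{\mathbf j}=P(\Pi\Delta_{j_1})\cdots(\Pi\Delta_{j_l})$, whose norms are at most $C2^{-\gamma|\mathbf j|}$. The terms with $|\mathbf j|>J$ contribute $\lesssim\varepsilon$ in total. Deleting them turns the left side of (4.6) into $\mathbb E\hat F$.

The operator $T_{\mathbf j}$ depends only on frequencies of modulus at most $H+\sum_i2^{j_i}\le H+2^{|\mathbf j|}$. By Lemma 4.1,
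$$\|T_{\mathbf j}(F-\Pi F)\|_2\le C2^{-\gamma|\mathbf j|}\,\mathcal E(H+2^{|\mathbf j|})\le C\varepsilon .$$
So $\|\mathbb E\hat F-PF\|_2\lesssim\varepsilon$.

*Counting frequencies.* Put $\tau=\kappa-d\gamma/\sigma$ and $\nu=n/H^d$. The condition $\gamma\le\gamma_*$ and the choice of $\varepsilon$ give
$$\tau\ge2\gamma,\qquad\nu\asymp\lambda^{\gamma+\tau/2}.\tag{4.7}$$
Since $\rho(k)\le C\langle k\rangle$, we have $\mu\le C\rho^{-\sigma}$. A point of $S(\varepsilon)$ with $\langle k\rangle\asymp R$ thus satisfies $\rho(k)\le CHR^{-\gamma/\sigma}$. By (2.1), a ball of radius $r\ge1$ contains at most $C\min(r,R)^\kappa H^dR^{-d\gamma/\sigma}$ such points. Summing over dyadic $R$, and using the trivial count when $r\le H$, we get
$$\sup_{z}\#\big(S\cap\mathbb B(z,H+r)\big)\lesssim H^dr^\tau,\qquad r\ge1.\tag{4.8}$$

For deterministic $h$, the $k$-th coefficient of $(\hat\Delta_j-\Delta_j)h$ is $\langle\hat\Delta-\Delta,D_j(he_{-k})\rangle$. By (4.5), its second moment is at most $Cn^{-1}\sum_{|k'-k|\le2^j}|[h]_{k'}|^2$. If $\Pi'$ is the projection associated with $S'\subseteq S$, then
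$$\mathbb E\|\Pi'(\hat\Delta_j-\Delta_j)h\|_2^2\le\frac Cn\|h\|_2^2\ \sup_z\#\big(S'\cap\mathbb B(z,2^j)\big).\tag{4.9}$$

*Variance.* Fix $\mathbf j$ with $|\mathbf j|\le J$. Write $K_i=\Pi\Delta_{j_i}$ and $\hat K_i=\Pi\hat\Delta^{(i)}_{j_i}$. By (4.8) and (4.9), $\mathbb E\|\hat K_ih\|_2^2\lesssim(1+2^{j_i\tau}/\nu)\|h\|_2^2$. The blocks are independent and $\nu\ge1$. So a product $\hat K$ of distinct factors $\hat K_i$, whose indices $j_i$ have sum at most $\log_2x$, satisfies
$$\mathbb E\|\hat Kh\|_2^2\lesssim(1+x^\tau/\nu)\|h\|_2^2 .\tag{4.10}$$

Up to sign, the centred term of (3.2) with index $\mathbf j$ equals
$$P\hat K_1\cdots\hat K_l\Pi(\hat q-q)+\sum_{i=1}^lPK_1\cdots K_{i-1}(\hat K_i-K_i)\hat K_{i+1}\cdots\hat K_l\Pi q .$$
The first part has $O(H^d)$ nonzero coefficients, equal to $\langle\hat q-q,\hat K_l\cdots\hat K_1Pe_{-k}\rangle$. By (4.5), (4.7) and (4.10), its mean squared norm is
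$$\lesssim\nu^{-1}(1+\lambda^\tau/\nu)\lesssim\lambda^{-2\gamma}.$$

For the $i$-th summand, put $R=2^{j_1+\dots+j_{i-1}}$ and $r=\min(R,2^{j_i})$. Then $r^2\le\lambda$. The operator $PK_1\cdots K_{i-1}$ has norm at most $CR^{-\gamma}$ and depends only on frequencies in $\mathbb B(0,H+R)$. Apply (4.9) with $S'=S\cap\mathbb B(0,H+R)$. By (4.8), the supremum in (4.9) is $\lesssim H^dr^\tau$. Apply (4.10) with $x=\lambda/r$ to the remaining factors. The mean squared norm of the summand is then
$$\lesssim R^{-2\gamma}\frac{r^\tau}\nu\Big(1+\frac{(\lambda/r)^\tau}\nu\Big)\le\frac{r^{\tau-2\gamma}}\nu+\frac{\lambda^\tau}{\nu^2}\le\frac{\lambda^{\tau/2-\gamma}}\nu+\frac{\lambda^\tau}{\nu^2}\lesssim\lambda^{-2\gamma}.$$
Since $\lambda^{-\gamma}\asymp\varepsilon$, the proof is complete. ∎

**Proof of Theorem 3.4.** *Step 1: the size of $S$.* We claim that, for $A$ large, $\#S(x)\le Cx^{-b'}$ for all small $x$ and some $b'<b$. Only $O(\ln(1/x))$ dyadic shells meet $S(x)$, and $\kappa/\gamma<b$.

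Suppose that $L$ is regular, and use $\mu\le C\rho^{-\sigma}$. If $\kappa=0$, then $\#S(x)\le Cx^{-(d+2m)/\sigma}$. If $\kappa>0$, the shell $\langle k\rangle\asymp R\le Cx^{-1/\gamma}$ contributes at most
$$CR^\kappa(xR^\gamma)^{-d/\sigma}\le C\big(x^{-d/\sigma}+x^{-\kappa/\gamma}\big).$$

Suppose instead that $s\ge(d-1)/2$. Each $k\in S(x)$ satisfies $\rho^A\langle k\rangle^\gamma\le2/x$ or $\rho^m\langle k\rangle^{s+\gamma}\le2/x$. By Proposition 2.1(b), the first condition holds for $O(x^{-\kappa/\gamma-C/A}\ln^d(1/x))$ points, with $C$ independent of $A$. The second forces $\langle k\rangle\le Cx^{-1/(s+\gamma)}$. By Proposition 2.1(a), a shell then contributes at most
$$C\min\big(R^d,R^{d-1}(xR^{s+\gamma})^{-1/m}\big)\le C\big(x^{-d/(\sigma+\gamma)}+x^{-(d-1)/(s+\gamma)}\big).$$

All these exponents are smaller than $b$ when $A$ is large, which proves the claim. We can thus fix $\eta>0$ such that $\#S\le n^{1-\eta}$.

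*Step 2: decomposition.* If $h$ has spectrum in $\mathbb B(0,2^{j'})$, then
$$P_j(hF)=P_j(h\,P_{j^+}F).\tag{4.11}$$
Put $U_{0,j}=0$ and, with sums over $j_0\le j'\le J$,
$$U_{i,j}=\Pi P_j\Big(\hat q-q-\sum_{j'}(\hat\Delta_{j'}-\Delta_{j'})Z_{i-1,j^+}-\sum_{j'}\Delta_{j'}U_{i-1,j^+}\Big).\tag{4.12}$$
Define $W_{i,j}=Z_{i,j}-P_jF-U_{i,j}$ and $\tilde W_{i,j}=\tilde Z_{i,j}-P_jF-U_{i,j}$. By (3.1), (3.3) and (4.11),
$$\tilde W_{i,j}=(\Pi-\mathrm{Id})P_jF+\Pi P_j\Big(\Big(\Delta-\sum_{j'}\Delta_{j'}\Big)F-\sum_{j'}\Delta_{j'}W_{i-1,j^+}\Big).\tag{4.13}$$
Since $|P_jF|\le M_1-1$, clipping gives the pointwise bound
$$|W_{i,j}|\le2|\tilde W_{i,j}|+(|U_{i,j}|-1)_+.\tag{4.14}$$

*Step 3: the stochastic part.* For each $r\ge2$ and each $h$ with spectrum in $S$,
$$\big(\mathbb E|\langle U_{i,j},h\rangle|^r\big)^{1/r}\le C_r\,n^{-1/2}(\ln n)\|h\|_2 .\tag{4.15}$$
Indeed, $\|h\|_\infty\le\sqrt n\|h\|_2$, and $Z_{i-1,j^+}$ is bounded and independent of block $i$. The first two parts of (4.12) are centred averages tested against $P_jh$ and $D_{j'}(Z_{i-1,j^+}P_jh)$. These functions have $\mathbb L^2$ norm at most $C\|h\|_2$ and supremum at most $C\sqrt n\|h\|_2$. By (F3), each of these $O(\ln n)$ averages contributes at most $C_rn^{-1/2}\|h\|_2$. The last part is $-\sum_{j'}\langle U_{i-1,j^+},\Pi(\Delta_{j'}P_jh)\rangle$, which is bounded by induction on $i$ and Lemma 4.2.

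Take for $h$ the kernel of $\Pi$ at a point $x$, whose norm is $(\#S)^{1/2}$. This gives $\mathbb E|U_{i,j}(x)|^r\le C_r(n^{-\eta/2}\ln n)^r$. Choosing $r=2$, and then $r$ large,
$$\mathbb E\|U_{i,j}\|_2^2\le n^{-c},\qquad\mathbb E\|(|U_{i,j}|-1)_+\|_2^2\le\varepsilon^2 .\tag{4.16}$$

*Step 4: the remainder.* For $1\le i\le\ell$, uniformly in $j$,
$$\big(\mathbb E\|W_{i,j}\|_2^2+\mathbb E\|\tilde W_{i,j}\|_2^2\big)^{1/2}\le C\big(\mathcal E(4^i2^j)+\varepsilon+2^{-ij_0\gamma}\big).\tag{4.17}$$
This follows by induction from $\|W_{0,j}\|_2\le M$, using (4.13), (4.14), (4.16) and the following consequence of Lemma 4.1:
$$\sum_{j'=j_0}^J2^{-j'\gamma}\,\mathcal E\big(4^i2^{\max(j,j')}\big)\le C\mathcal E(4^i2^j)+CJ\varepsilon'\le C\mathcal E(4^i2^j)+C\varepsilon .$$
Since $\mathcal E(4^\ell H)=0$ and $\ell j_0>J$, we obtain $\mathbb E\|\tilde W_{\ell,j_*}\|_2^2\le C\varepsilon^2$.

*Step 5: removing the logarithm.* Take $i=\ell$ and $j=j_*$ in (4.12). We show that each Fourier coefficient has second moment $O(1/n)$.

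For $\hat q-q$, this is (4.5). For the last sum, it follows from (4.15) and $2^{-j_0\gamma}\ln n\to0$. In the middle sum, (4.16) and (4.17) give $\mathbb E\|Z_{\ell-1,j^+}-P_{j^+}F\|_2^2\le n^{-c}$, because $\mathcal E(4^\ell\lambda)\le Cn^{-\eta}$. By (4.5), replacing each $Z_{\ell-1,j^+}$ by $P_{j^+}F$ costs $O(J^2n^{-1-c})$ in second moment. By (4.11), the sum, if nonempty, then becomes $P\big(F\,P_J(\hat\Delta-\Delta)\big)$, to which (4.5) applies.

Hence $\mathbb E\|U_{\ell,j_*}\|_2^2\le CH^d/n\le C\varepsilon^2$. Together with Step 4 and (4.1), this proves the theorem. ∎

**Proof of Theorem 3.5.** Use Steps 1–3 of the proof of Theorem 3.2 with
$$\varepsilon=\big(n^2(\ln n)^{1+4\kappa/\gamma}\big)^{-1/(2+\kappa/\gamma)} .$$
The conditions $R^\kappa\ge n$ and $R^{1-\eta}\ge Hn^\eta$ still hold. Let $\phi$ be the sum of all the bumps. Then $n^2\|\phi\|_2^2/N\le C/\ln n$, so $\operatorname{TV}(\mathbb P_\phi^n,\mathbb P_0^n)\to0$ by (4.4).

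Subtracting $\phi(X_i)$ from each $Y_i$ preserves this distance. On $\Omega$, the two laws become mixtures over
$$(aG,\,g_\phi)\in\Theta(s',\gamma)\qquad\text{and}\qquad(aG-\phi,\,1)\in\Theta(s,\gamma').$$
The targets are $0$ and $-L\phi$. By (F4), the supremum in the theorem is at least
$$cH^{-2s}\ge(\ln n)^{-C}n^{-r_0},\qquad r_0=\frac s\sigma\cdot\frac{4\gamma}{2\gamma+\kappa}.$$
The condition on $\gamma$ is equivalent to $r_0<2s/(2\sigma+d)$, and the right side is the exponent of $\mathcal R_n(s,\gamma')$. By Corollary 3.1, the exponent of $\mathcal R_n(s',\gamma)$ tends to $4\gamma/(2\gamma+\kappa)>r_0$ as $s'\to\infty$. ∎

## Appendix

**(F1)** (Hörmander, 1983, Section 11.1, in particular Lemma 11.1.4.) If $z\in\mathbb R^d$ and $p(z)\ne0$, then
$$C^{-1}\le(\rho(z)-1)\sum_{\alpha\ne0}\big|p^{(\alpha)}(z)/p(z)\big|^{1/|\alpha|}\le C .$$
The operator $L$ is hypoelliptic if and only if $\rho(z)\to\infty$ as $|z|\to\infty$.

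**(F2)** (Bochnak *et al.*, 1998, Chapter 2.) Semialgebraic sets are stable under projections and Boolean operations, and have finitely many connected components. A semialgebraic function satisfies a nontrivial polynomial equation. A semialgebraic family of subsets of $\mathbb R$ decomposes into boundedly many points and intervals with semialgebraic endpoints. In particular, if its members are bounded, their lengths form a semialgebraic function.

**(F3)** (Rosenthal, 1970.) For i.i.d. centred variables $V_1,\dots,V_n$ and $r\ge2$,
$$\mathbb E\Big|\sum_iV_i\Big|^r\le C_r\big((n\mathbb E|V_1|^2)^{r/2}+n\mathbb E|V_1|^r\big).$$

**(F4)** (Assouad's lemma; Tsybakov, 2009, Section 2.7.) Let $u_1,\dots,u_k$ be orthogonal elements of a Hilbert space. Let $\mathbb P_\omega$, $\omega\in\{0,1\}^k$, be laws whose total variation distance is at most $1/2$ whenever the indices differ in one coordinate. Then every estimator satisfies
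$$\max_\omega\mathbb E_\omega\Big\|\hat u-\sum_i\omega_iu_i\Big\|^2\ge\frac1{16}\sum_i\|u_i\|^2 .$$
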